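\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Sp}{\mathbf{S}}
\newcommand{\Ct}{\mathbf{C}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE\bf Measure-valued viscosity solutions and a moment hierarchy for fully nonlinear PDEs with a comparison principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
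We reformulate scalar second-order equations, understood in the viscosity sense, as linear constraints on two probability measures with compact, finite-dimensional supports. The resulting measure-valued solutions are exactly the Young measures lying above a supersolution and below a subsolution. There is therefore no relaxation gap whenever the comparison principle holds, and neither convexity nor smoothness is needed. If moreover the data are semi-algebraic and a solution exists, the moment-SOS hierarchy converges to it. If the equation is also monotone in the unknown, an explicit function of the approximate moments converges uniformly. Finally, we estimate the error for Dirichlet problems for discounted Isaacs equations with Lipschitz semi-algebraic coefficients and H\"older barriers. For a H\"older solution and an arbitrarily degenerate diffusion, the rate is logarithmic in the relaxation order. It is algebraic if the solution is Lipschitz and the diffusion is uniformly elliptic and independent of the state, or if the solution is $\C^3$.
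\end{abstract}

\section{Introduction}

The subject of this paper is the scalar, \emph{fully nonlinear} partial differential equation (PDE)
\begin{equation}\label{pde}
F(x,u,Du,D^2u)=0,
\end{equation}
where one coordinate of $x$ may be time. Such equations govern stochastic games, moving fronts and many geometric problems. Their solutions are often not twice differentiable, and they are understood in the viscosity sense \cite{CIL}.

Marx, Weisser, Henrion and Lasserre \cite{MWHL} showed that a scalar conservation law can be solved by semidefinite programming, with no mesh and with a proof of convergence. They asked whether the same can be done for other nonlinear PDEs, and for parabolic ones in particular. The obstacle is the \emph{relaxation gap}: a linear problem on measures may have solutions that are unrelated to the PDE. We remove this obstacle for all equations \eqref{pde} that obey a comparison principle on a compact domain.

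\textbf{Measure-Valued Solutions} The method of \cite{MWHL} rests on a theorem of DiPerna \cite{DiPerna}. A measure-valued (mv) solution with concentrated data stays concentrated if it satisfies the inequalities attached to the Kruzhkov entropies $|y-v|$, $v\in\R$. These inequalities come from integration by parts, which is not available for \eqref{pde}. The viscosity condition is instead imposed at the extremal points of $u-\phi$, where $\phi$ is a test function, and these points depend on the unknown.

We make the extremal point an unknown of the linear problem. The constant $v$ is replaced by a polynomial $\phi$ of degree four. To each $\phi$ we attach a probability measure which locates the maximum of $|y-\phi(x)|$. Following the treatment of $v$ in \cite{MWHL}, the coefficients of $\phi$ become new variables with a prescribed marginal. The PDE then enters only as a support constraint, and a single family of linear inequalities, the same for all equations, plays the role of the entropy condition.

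\textbf{Generalized Moment Problem} For semi-algebraic data, this formulation is a Generalized Moment Problem (GMP), and the moment-SOS (sums of squares) hierarchy \cite{Lasserre} applies. Estimating the error is more delicate. Our inequalities detect maxima through high powers, so exponentially small masses matter. Effective Positivstellens\"atze such as \cite{BM} give polynomially small absolute errors, which are too large to yield algebraic rates here. We prove instead a Laplace principle for the feasible points of a relaxation, with multiplicative errors.

\textbf{Contribution} Exact linear formulations are classical for optimal control, that is, for equations of Bellman type, which are convex \cite{FV,LHPT}. A relaxation of general polynomial PDEs was proposed in \cite{KHL}, without a proof of exactness, and relaxations of this kind can have a gap \cite{KRZ}. Beyond convex problems and conservation laws, exactness has been obtained one class at a time. The closest result is the recent theorem of \cite{LFFHK} for reaction-diffusion equations. Another line of work uses measures on infinite-dimensional spaces \cite{HIKV}, and proves exactness there for quasi-dissipative evolutions \cite{CHMS}. Our measures live in finite dimension, and our results are the following.
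\begin{itemize}
\item We describe all solutions of the linear problem, for an arbitrary equation. Under the comparison principle there is no gap (Theorem \ref{thm:conc}).
\item If in addition the data are semi-algebraic and a solution exists, the approximate moments converge (Theorem \ref{thm:hier}). If the equation is also monotone in $u$, the solution is recovered uniformly from any feasible points of the relaxations (Theorem \ref{thm:unif}).
\item For Dirichlet problems for discounted Isaacs equations, under the assumptions of Section \ref{sec:isaacs}, the uniform error at order $d$ is $O((\log d)^{-\gamma})$ with no convexity or nondegeneracy. It is $O(d^{-\gamma})$ for a Lipschitz solution and a uniformly elliptic diffusion independent of $x$, and also for a $\C^3$ solution (Theorem \ref{thm:rate}).
\end{itemize}
Testing an equation at a maximum of $|u-\phi|$ goes back to Evans \cite{Evans}. Theorem \ref{thm:unif} is a semidefinite counterpart of the Barles--Souganidis theorem on monotone schemes \cite{BS}, and it uses the half-relaxed limits of \cite{BP}. The error estimates that we know for second-order monotone schemes require convexity \cite{K00,BJ}, uniform ellipticity \cite{CS,Turanova,K15} or some special structure. Our treatment of the uniformly elliptic case adapts the argument of Caffarelli and Souganidis \cite{CS}. In the degenerate case we replace their regularity estimate by quantitative differentiation, in the spirit of \cite{Dorronsoro}. The Laplace principle uses the idea of reweighting pseudo-moments by squares, see \cite{BKS}.

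\textbf{Outline} Section \ref{sec:notions} defines mv solutions and proves concentration. Section \ref{sec:convex} builds the hierarchy and recovers the solution from it. Section \ref{sec:isaacs} gives the rates, and Section \ref{sec:concl} discusses limitations. The two longest proofs are in the appendices.

\textbf{Notation} A \emph{quartic} is a polynomial on $\R^n$ of degree at most four, and $\|\phi\|$ is the Euclidean norm of its coefficients. The symmetric $n\times n$ matrices form the space $\mathbb S^n$. The uniform probability measure on a domain or a sphere $\mathcal X$ is $\lambda_{\mathcal X}$. We write $\langle\mu,g\rangle=\int g\,d\mu$ and $t_+=\max(t,0)$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the data and the solution, but not on the relaxation order, the feasible point, or the auxiliary small and large parameters.

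\section{Notions of solutions}\label{sec:notions}

\subsection{Viscosity solutions}

Let $\X\subset\R^n$ be the closure of a bounded Lipschitz domain. Given continuous functions $\underline y\le\bar y$ on $\X$, we look for solutions whose graphs lie in the compact set
\[
\Z:=\{z=(x,y):\ x\in\X,\ \underline y(x)\le y\le\bar y(x)\}.
\]
We describe the equation and its boundary conditions by two closed sets $\E^+,\E^-\subset\Z\times\R^n\times\mathbb S^n$. In the interior of $\X$, and for continuous $F$, they are $\{F\le0\}$ and $\{F\ge0\}$. For $\phi\in\C^2(\R^n)$ put
\[
\J\phi(z):=(x,y,D\phi(x),D^2\phi(x)).
\]

\begin{definition}[Viscosity solution]\label{def:visc}
Let $u:\X\to\R$ have its graph in $\Z$. It is a \emph{subsolution} if it is upper semicontinuous and $\J\phi(x,u(x))\in\E^+$ whenever $\phi\in\C^2(\R^n)$ and $u-\phi$ has a local maximum at $x$ relative to $\X$. \emph{Supersolutions} are defined with lower semicontinuity, minima and $\E^-$. A \emph{solution} is both.

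The \emph{comparison principle} holds if every subsolution lies below every supersolution. The equation is \emph{monotone} if $\E^+$ is stable under decreasing $y$ within $\Z$, and $\E^-$ is stable under increasing $y$ within $\Z$.
\end{definition}

\begin{remark}[Boundary conditions and examples]
A boundary condition $G=0$ in the viscosity sense \cite[Section 7]{CIL} corresponds to
\[
\E^\pm=\{\pm F\le0\}\cup\{x\in\partial\X,\ \pm G\le0\},
\]
and $\underline y,\bar y$ may be constants. Monotonicity holds if $F$ and $G$ are nondecreasing in $u$. To impose a pointwise Dirichlet or initial condition on a closed set $\Sigma\subset\partial\X$, take
\[
\E^\pm=\{\pm F\le0\}\cup\{x\in\Sigma\}
\]
and a priori bounds $\underline y,\bar y$ (barriers) that agree on $\Sigma$. A discontinuous $F$ is replaced by its semicontinuous envelopes. Comparison principles are known, under the hypotheses stated in the references, for Isaacs and Monge--Amp\`ere equations \cite{CIL,IL}, the infinity Laplacian \cite{Jensen} and the level set mean curvature flow \cite{CGG}.
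\end{remark}

A finite-dimensional space of test functions is enough.

\begin{lemma}\label{lem:quartic}
In Definition \ref{def:visc} it suffices to consider quartics $\phi$ and points $x$ that are the unique global maximizer, or minimizer, of $u-\phi$ on $\X$.
\end{lemma}

\begin{proof}
Let $u-\phi$ have a local maximum at $x_0$, and let $P$ be the second-order Taylor polynomial of $\phi$ there. For $\eta>0$, the function $u-P-\eta|x-x_0|^2$ has a strict local maximum at $x_0$. Since $u$ is bounded, subtracting a large multiple of $|x-x_0|^4$ makes $x_0$ the unique global maximizer. Now let $\eta\to0$ and use that $\E^+$ is closed. Minima are treated in the same way.
\end{proof}

\subsection{Measure-valued solutions}

The usual approach introduces a measure on the values of $(x,u,Du,D^2u)$ and imposes Stokes' formula for vector fields depending on $(x,u,Du)$. These constraints are affine in the Hessian, so they only see its conditional mean. For example, the convex solution of $\det D^2u=1$ in the unit disc with zero boundary values is $\frac12(|x|^2-1)$. The function $\frac58(|x|^2-1)$ also passes all these tests, because its Hessian is the mean of $\mathrm{diag}(2,\frac12)$ and $\mathrm{diag}(\frac12,2)$. We therefore proceed differently.

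Let $\Sp$ be the sphere of pairs $\theta=(\theta_0,\theta_1)$, where $\theta_0\in\R$, $\theta_1$ is a quartic and $\theta_0^2+\|\theta_1\|^2=1$. Define
\[
e(\theta,z)=e_\theta(z):=\theta_0y-\theta_1(x),\qquad \phi_\theta:=\theta_1/\theta_0\quad(\theta_0\ne0).
\]
Thus $e$ is a polynomial of degree five, and $|e_\theta|$ is a multiple of $|y-\phi_\theta(x)|$. Let $\K$ be the set of $(\theta,z)\in\Sp\times\Z$ such that either $\theta_0=0$, or
\begin{equation}\label{K}
\big(y\ge\phi_\theta(x)\ \text{and}\ \J\phi_\theta(z)\in\E^+\big)\quad\text{or}\quad\big(y\le\phi_\theta(x)\ \text{and}\ \J\phi_\theta(z)\in\E^-\big).
\end{equation}
This set is compact and invariant under $\theta\mapsto-\theta$. In the interior of $\X$, and for continuous $F$, condition \eqref{K} is the single inequality $(y-\phi_\theta(x))\,F(\J\phi_\theta(z))\le0$.

\begin{definition}[Viscosity measure-valued solution]\label{def:mv}
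Let $(\mu_x)_{x\in\X}$ be a Young measure, that is, a measurable family of probability measures on $\R$, whose occupation measure $\nu=\lambda_\X(dx)\mu_x(dy)$ is supported in $\Z$. It is a \emph{viscosity mv solution} if there is a probability measure $\kappa=\lambda_\Sp(d\theta)\kappa_\theta(dz)$ supported in $\K$ such that
\begin{equation}\label{entropy}
2\langle\kappa_\theta,e_\theta^{2k}\rangle\ \ge\ \langle\nu+\bar\kappa,e_\theta^{2k}\rangle\qquad\text{for all integers $k\ge1$ and almost all $\theta$}.
\end{equation}
Here $\bar\kappa$ is the marginal of $\kappa$ on $\Z$. We call $\kappa$ a \emph{contact measure}.
\end{definition}

All these conditions are linear in $(\nu,\kappa)$. The term $\bar\kappa$ makes the contact points of each test function compete with those of all the others.

\begin{theorem}[Concentration of the viscosity mv solution]\label{thm:conc}
A Young measure $\mu$ is a viscosity mv solution if and only if there are a subsolution $u^+$ and a supersolution $u^-$ such that
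\begin{equation}\label{between}
\spt\mu_x\subset[u^-(x),u^+(x)]\qquad\text{for almost all }x\in\X.
\end{equation}
In particular, under the comparison principle, a viscosity mv solution exists if and only if a solution $u$ exists, and then $\mu_x=\delta_{u(x)}$ for almost all $x$.
\end{theorem}

\begin{proof}
Let $\mu$ be a viscosity mv solution and let $\Gamma:=\spt(\nu+\bar\kappa)$. This compact subset of $\Z$ projects onto $\X$. The functions
\[
u^+(x):=\max\{y:(x,y)\in\Gamma\},\qquad u^-(x):=\min\{y:(x,y)\in\Gamma\}
\]
are upper and lower semicontinuous respectively, and they satisfy \eqref{between}.

For almost all $\theta$, the measure $\kappa_\theta$ is supported in $\{z\in\Gamma:(\theta,z)\in\K\}$. Taking $2k$-th roots in \eqref{entropy} and letting $k\to\infty$ gives $\max_{\spt\kappa_\theta}|e_\theta|\ge\max_\Gamma|e_\theta|$. Hence
\begin{equation}\label{maximizer}
\text{some maximizer $z$ of $|e_\theta|$ on $\Gamma$ satisfies }(\theta,z)\in\K.
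\end{equation}
By compactness, \eqref{maximizer} extends from almost all $\theta$ to all $\theta$.

Let $\phi$ be a quartic such that $u^+-\phi$ has a unique maximizer $x_0$. After subtracting a constant from $\phi$, we may assume that $y>\phi(x)$ on $\Z$. Choose $\theta$ with $\phi_\theta=\phi$. The only maximizer of $|e_\theta|$ on $\Gamma$ is $(x_0,u^+(x_0))$, so \eqref{maximizer} and \eqref{K} give $\J\phi(x_0,u^+(x_0))\in\E^+$. By Lemma \ref{lem:quartic}, $u^+$ is a subsolution. Symmetrically, $u^-$ is a supersolution.

Conversely, assume \eqref{between}. By semicontinuity, $u^-\le u^+$ everywhere and $\Gamma:=\{u^-(x)\le y\le u^+(x)\}$ is a compact subset of $\Z$. Select measurably a maximizer $z(\theta)$ of $|e_\theta|$ on $\Gamma$, and put $\kappa_\theta:=\delta_{z(\theta)}$. Since $\nu$ and $\bar\kappa$ are supported in $\Gamma$, inequality \eqref{entropy} holds. Let $\theta_0\neq0$ and $z(\theta)=(x,y)$. If $y\ge\phi_\theta(x)$, then $y=u^+(x)$ and $x$ maximizes $u^+-\phi_\theta$, so $\J\phi_\theta(z(\theta))\in\E^+$. The other sign is symmetric. Thus $\kappa$ is supported in $\K$.

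Finally, the comparison principle gives $u^+\le u^-$. Then $u^+=u^-$ is a solution, and it is the only one.
\end{proof}

\section{A convex optimization approach for viscosity mv solutions}\label{sec:convex}

From now on $\Z$ and $\E^\pm$ are semi-algebraic. By the Tarski--Seidenberg theorem, so is $\K$.

\subsection{Moment constraints}

For linear functionals $\ell_\nu$ on $\R[z]$ and $\ell_\kappa$ on $\R[\theta,z]$, consider the constraints
\begin{align}
&\ell_\nu(\varphi)=\int\varphi\,d\lambda_\X,\qquad \ell_\kappa(\psi)=\int\psi\,d\lambda_\Sp,\label{marg}\\
&2\,\ell_\kappa(\psi^2e^{2k})\ \ge\ \int_\Sp\psi(\theta)^2\,(\ell_\nu+\ell_\kappa)(e_\theta^{2k})\,d\lambda_\Sp(\theta),\label{ment}
\end{align}
for $\varphi\in\R[x]$, $\psi\in\R[\theta]$ and $k\ge1$. On the right of \eqref{ment}, the functionals act on $e_\theta^{2k}$ as a polynomial in $z$ alone.

\begin{lemma}\label{lem:mom}
Let $\nu$ and $\kappa$ be positive measures on $\Z$ and $\K$. Their integration functionals satisfy \eqref{marg}--\eqref{ment} if and only if they are the occupation measure and a contact measure of a viscosity mv solution.
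\end{lemma}

\begin{proof}
By the Stone--Weierstrass theorem, \eqref{marg} fixes the two marginals. Then \eqref{ment} is \eqref{entropy} integrated against $\psi^2$. Squares of polynomials are dense among the nonnegative continuous functions on $\Sp$, so the two conditions are equivalent.
\end{proof}

\subsection{The Generalized Moment Problem and its relaxations}

Given $h\in\R[z]$, our GMP is to minimize $\int h\,d\nu$ over the measures of Lemma \ref{lem:mom}. Let $\rho^\star$ be its value, with $\inf\emptyset=+\infty$.

A compact semi-algebraic set $\W$ is a finite union of nonempty sets
\[
\W_i=\{w:\ g(w)\ge0\text{ for all }g\in\mathscr G_i\},
\]
where each $\mathscr G_i$ is a finite set of polynomials \cite[Theorem 2.7.2]{BCR}. We fix such descriptions. We include in each $\mathscr G_i$ the polynomials $1$ and $R^2-|w|^2$, for one large $R$.

A \emph{pseudo-measure of order $d$} on $\W$ is a sum $\ell=\sum_i\ell_i$ of linear functionals on the polynomials of degree at most $2d$, such that $\ell_i(gp^2)\ge0$ whenever $g\in\mathscr G_i$ and $\deg(gp^2)\le2d$. In other words, the moment and localizing matrices of each $\ell_i$ are positive semidefinite. The relaxation of order $d$ is
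\begin{equation}\label{sdp}
\begin{array}{rl}
\rho_d:=\inf&\ell_\nu(h)\\
\text{s.t.}&\ell_\nu,\ \ell_\kappa\text{ are pseudo-measures of order $d$ on $\Z$ and $\K$},\\
&\text{\eqref{marg} holds for }\deg\varphi,\ \deg\psi\le2d,\\
&\text{\eqref{ment} holds for }\deg\psi+5k\le d.
\end{array}
\end{equation}
For each $k$, constraint \eqref{ment} says that a quadratic form in $\psi$ is nonnegative. This is a linear matrix inequality in the moments. Hence, for a given equation, \eqref{sdp} is a semidefinite program of size polynomial in $d$.

\begin{theorem}[Convergence of the hierarchy]\label{thm:hier}
For semi-algebraic data, $\rho_d$ increases to $\rho^\star$. If the comparison principle holds and a solution $u$ exists, then all the relaxations are feasible, and any feasible points $(\ell^d_\nu,\ell^d_\kappa)$ satisfy
\[
\lim_{d\to\infty}\ell^d_\nu(p)=\int p(x,u(x))\,d\lambda_\X\qquad\text{for all }p\in\R[z].
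\]
\end{theorem}

\begin{proof}
The argument is the standard one \cite{Lasserre}. A feasible pair of measures, split among the pieces of $\Z$ and $\K$, is feasible for \eqref{sdp}. Hence $\rho_d\le\rho_{d+1}\le\rho^\star$.

Take feasible points with $d\to\infty$. All masses are at most one, so the ball constraints bound each moment uniformly in $d$. Along a subsequence all moments converge. By Putinar's theorem \cite{Putinar}, the limits are the moments of measures on the pieces, and their sums satisfy \eqref{marg}--\eqref{ment}. Applied to nearly optimal points, this gives $\lim\rho_d\ge\rho^\star$. Under the comparison principle, Lemma \ref{lem:mom} and Theorem \ref{thm:conc} identify every limit of $\ell^d_\nu$.
\end{proof}

\subsection{Interpretation of the moment solutions}

\textbf{Recovering the solution} Given a feasible point of \eqref{sdp} and $\xi\in\X$, define
\begin{equation}\label{ud}
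q_\xi(x):=1-\frac{|x-\xi|^2}{4R^2},\qquad P_\xi:=q_\xi^{2\lfloor d/8\rfloor},\qquad u_d(\xi):=\frac{\ell_\nu(yP_\xi)}{\ell_\nu(P_\xi)}.
\end{equation}
The denominator is fixed by \eqref{marg}, so $u_d$ is linear in the approximate moments. We control its error through a notion of approximate solution that does not involve moments.

\begin{definition}[$\delta$-penalty]
A bounded lower semicontinuous function $\pi:\Z\to[0,\infty)$ is a \emph{$\delta$-penalty} if the following holds for each sign $\pm$ and each quartic $\phi$ with $\|\phi\|\le1/\delta$. There are a point $z\in\Z$ that maximizes
\[
\pm(y-\phi(x))-\pi(x,y)
\]
over $\Z$ up to an error $\delta$, and a quartic $\tilde\phi$ with $\|\tilde\phi-\phi\|\le\delta$, such that $\J\tilde\phi(z)\in\E^\pm$.

The \emph{stability modulus} of a solution $u$ is
\[
\Delta(\delta):=\sup\big\{(|y-u(x)|-\pi(x,y))_+:\ (x,y)\in\Z,\ \pi\text{ a $\delta$-penalty}\big\}.
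\]
\end{definition}

The function $\Delta$ is nondecreasing. One may think of $\pi$ as a blurred graph, which passes through the points where $\pi$ is small.

\begin{theorem}[Uniform recovery]\label{thm:unif}
Let the data be semi-algebraic, and let $u$ be a solution with concave modulus of continuity $\omega$.
\begin{itemize}
\item[(i)] There is $\gamma>0$ such that, for large $d$ and $\delta=d^{-\gamma}$, every feasible point of \eqref{sdp} satisfies
\[
\mathcal E_d:=\max_\X|u_d-u|+\Big|\ell_\nu(h)-\int h(x,u(x))\,d\lambda_\X\Big|\le C\big(\Delta(\delta)+\omega(\delta)+\delta\big).
\]
\item[(ii)] If the equation is monotone and the comparison principle holds, then $\Delta(\delta)\to0$ as $\delta\to0$. Hence $u_d\to u$ uniformly on $\X$.
\end{itemize}
\end{theorem}

\textbf{From pseudo-measures to penalties} We use two elementary facts, valid when the degrees are small enough compared with $d$. Let $G$ be a square. Then $\ell(\cdot\,G)$ satisfies the Cauchy--Schwarz inequality. Also, a nonnegative univariate polynomial is a sum of squares. Hence any polynomial inequality on $\R$ may be composed with a polynomial and integrated against $\ell(\cdot\,G)$. This gives Jensen's inequality for even powers.

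The next lemma says that a pseudo-measure acts on high powers like a weighted maximum over $\W$. Its proof is in Appendix \ref{app:laplace}.

\begin{lemma}[Laplace principle]\label{lem:laplace}
Let $\W$ be compact and semi-algebraic, and let $\mathscr Q$ be a set of polynomials with bounded degrees and coefficients. There is $C$ with the following property. Let $H\ge C$ be an integer, and let $\ell$ be a pseudo-measure on $\W$ of order $d\ge H^C$ with $\ell(1)=1$. Then there is an upper semicontinuous $m:\W\to[0,1]$ such that, for all $p,q\in\mathscr Q$ and all integers $1\le k,l\le H$,
\begin{align}
\ell(p^{2k})&\ge\max_\W\ m\,(|p|-H^{-2})_+^{2k},\label{low}\\
\ell(p^{2k}q^{2l})&\le H^C\max_\W\ m\,(|p|+H^{-2})^{2k}(|q|+H^{-2})^{2l}+\exp(-H^2).\label{up}
\end{align}
\end{lemma}

Below, the lemma is only applied to polynomials of degree at most five with uniformly bounded coefficients.

\begin{lemma}\label{lem:penalty}
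Let $N\ge C$ be an integer and let $d\ge N^C$. For a feasible point of \eqref{sdp}, let $m_\nu$ and $m_\kappa$ be given by Lemma \ref{lem:laplace} with $H=N^{30}$. Then there is a $(1/N)$-penalty $\pi$ such that $m_\nu\le\exp(-2N^6\pi)$.
\end{lemma}

\begin{proof}
Put $c:=N^4$ and $k:=N^{10}$, so that $H=k^3$. Define
\[
m(z):=\max\Big(m_\nu(z),\ \max_{\theta:(\theta,z)\in\K}m_\kappa(\theta,z)\Big),\qquad\pi:=c\,(1-m^{1/2k}).
\]
Then $\pi$ is lower semicontinuous, and $m_\nu\le(1-\pi/c)^{2k}\le\exp(-2N^6\pi)$. Applying \eqref{up} with $p=q=1$ shows that $\max m\ge H^{-C}$, and hence $\min\pi\le1$. The function
\[
\Phi(\theta):=\max_\Z\ m^{1/2k}|e_\theta|
\]
is bounded by $C$ and $C$-Lipschitz. By \eqref{low},
\begin{equation}\label{Phi}
(\ell_\nu+\ell_\kappa)(e_\theta^{2k})\ge(\Phi(\theta)-H^{-2})_+^{2k}.
\end{equation}

Fix a sign $s=\pm1$ and a quartic $\phi$ with $\|\phi\|\le N$. Put $\chi:=s(y-\phi(x))$, so that $|\chi|\le CN$ on $\Z$. Let $\theta^*:=(s,s\phi-c)/c'\in\Sp$, where $c'=c+O(N)$ is the normalizing constant. Then
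\[
e_{\theta^*}=(c+\chi)/c',\qquad\phi_{\theta^*}=\phi-sc,\qquad\Phi(\theta^*)\ge1/2.
\]
Use \eqref{ment} with $\psi=(\theta\cdot\theta^*)^H$. The cap $|\theta-\theta^*|\le1/H$ has measure at least $H^{-C}$, and $\psi^2\ge1/2$ on it. Therefore \eqref{Phi} gives
\[
\ell_\kappa\big(e^{2k}(\theta\cdot\theta^*)^{2H}\big)\ge H^{-C}\big(\Phi(\theta^*)-C/H\big)^{2k}.
\]
The right side exceeds $2\exp(-H^2)$. Apply \eqref{up} and take $2k$-th roots. We obtain $(\theta,z)\in\K$ with
\begin{equation}\label{root}
m(z)^{1/2k}\,\big(|e_\theta(z)|+H^{-2}\big)\,\big(|\theta\cdot\theta^*|+H^{-2}\big)^{k^2}\ge\Phi(\theta^*)-C\frac{\log k}k.
\end{equation}

The first two factors are bounded, so the third is at least $1/C$. This forces $1-|\theta\cdot\theta^*|\le C/k^2$. Replacing $\theta$ by $-\theta$ if necessary, we get $|\theta-\theta^*|\le C/k$. Since $|\theta_0^*|=1/c'$, the quartic $\tilde\phi:=\phi_\theta+sc$ satisfies
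\[
\|\tilde\phi-\phi\|\le Cc^2/k\le1/N.
\]
In particular $s(y-\phi_\theta(x))>0$ on $\Z$. By \eqref{K}, $\J\tilde\phi(z)=\J\phi_\theta(z)$ belongs to the set $\E^\pm$ of sign $s$.

The third factor in \eqref{root} is at most $1+C/k$. Hence $m(z)^{1/2k}e_{\theta^*}(z)\ge\Phi(\theta^*)-C(\log k)/k$. Multiplying by $c'$, we see that $z$ maximizes
\[
(1-\pi/c)(c+\chi)=c+(\chi-\pi)-\pi\chi/c
\]
up to an error $N^{-2}$. Since $\min\pi\le1$ and $|\chi|\le CN$, we have $\pi\le CN$ both at $z$ and at any maximizer of $\chi-\pi$. At these points $|\pi\chi/c|\le CN^{-2}$. Thus $z$ maximizes $\chi-\pi$ up to an error $CN^{-2}\le1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
(i) Let $N:=\lceil d^\gamma\rceil$. Choose $\gamma\le1/4$ so small that Lemma \ref{lem:penalty} applies for large $d$. Put $\eta:=\Delta(\delta)+\omega(\delta)+\delta$, fix $\xi\in\X$, and let $p:=y-u(\xi)$.

Since the domain is Lipschitz, \eqref{marg} gives
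\begin{equation}\label{kernel}
\ell_\nu(P_\xi)\ge d^{-n/2}/C,\qquad\ell_\nu(|x-\xi|^2P_\xi)\le Cd^{-1}\ell_\nu(P_\xi).
\end{equation}
By fact (A) of Appendix \ref{app:laplace}, $\ell_\nu(p^{2N}P_\xi)\le\ell_\nu(p^{2N}q_\xi^{2N^3})$. Now use Jensen's inequality, \eqref{up} and Lemma \ref{lem:penalty}. Fixed powers of $d$ have bounded $2N$-th roots, so
\[
\Big(\frac{\ell_\nu(p^2P_\xi)}{\ell_\nu(P_\xi)}\Big)^{1/2}\le\frac CN+C\sup_{z\in\Z}\ |y-u(\xi)|\exp\Big(-N^5\pi(z)-\frac{N^2|x-\xi|^2}{4R^2}\Big).
\]
On $\Z$ we have $|y-u(\xi)|\le\Delta(\delta)+\pi(z)+(1+N|x-\xi|)\,\omega(1/N)$. The right side above is therefore at most $C\eta$. By Cauchy--Schwarz, $|u_d(\xi)-u(\xi)|\le C\eta$.

The same bound, together with \eqref{kernel} and fact (B) of Appendix \ref{app:laplace}, gives
\[
\big|\ell_\nu(hP_\xi)-h(\xi,u(\xi))\,\ell_\nu(P_\xi)\big|\le C\eta\,\ell_\nu(P_\xi).
\]
Let $S(x):=\int_\X P_\xi(x)\,d\xi\big/\int_{|\xi|\le2R}P_\xi(0)\,d\xi$, which lies in $[0,1]$ on $\X$. Integrating in $\xi$ and using $P_\xi(x)=P_x(\xi)$, we get
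\[
\Big|\ell_\nu(hS)-\int h(\xi,u(\xi))S(\xi)\,d\lambda_\X\Big|\le C\eta.
\]
On $\X$, the polynomial $S$ is a mollification of the indicator of $\X$ at scale $d^{-1/2}$. Hence $\ell_\nu((1-S)^2)=\int(1-S)^2d\lambda_\X\le Cd^{-1/2}$. By Cauchy--Schwarz, we may replace $S$ by $1$ in both terms at a cost $Cd^{-1/4}\le C\delta$.

(ii) Suppose that $\Delta$ does not tend to zero. Then there are $\eta_0>0$, $\delta_i$-penalties $\pi_i$ with $\delta_i\to0$, and points at which $|y-u(x)|-\pi_i\ge\eta_0$. By symmetry we may assume that $y>u(x)$ at these points. Put
\[
\pi(z):=\liminf_{i\to\infty,\ z'\to z}\pi_i(z'),\qquad\hat u(x):=\max\Big(u(x),\ \max_{y:(x,y)\in\Z}\big(y-\pi(x,y)\big)\Big).
\]
The function $\hat u$ is upper semicontinuous, its graph lies in $\Z$, and $\hat u>u$ somewhere. We show that it is a subsolution, which contradicts the comparison principle.

Let $\phi$ be a quartic such that $\hat u-\phi$ has a unique maximizer $x_0$. If $\hat u(x_0)=u(x_0)$, then $x_0$ maximizes $u-\phi$, and there is nothing to prove. Otherwise $\hat u(x_0)=y_0-\pi(x_0,y_0)$ for some $y_0$. Along a subsequence, the definition of a penalty gives $z_i=(x_i,y_i)\to(x',y')$ and $\tilde\phi_i\to\phi$ with
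\[
\J\tilde\phi_i(z_i)\in\E^+,\qquad y_i-\pi_i(z_i)-\phi(x_i)\ge\hat u(x_0)-\phi(x_0)-o(1).
\]
In the limit, $y'-\pi(x',y')-\phi(x')\ge\hat u(x_0)-\phi(x_0)$. Hence $x'=x_0$ and $y'\ge\hat u(x_0)$. Since $\E^+$ is closed, $\J\phi(x_0,y')\in\E^+$. By monotonicity, $\J\phi(x_0,\hat u(x_0))\in\E^+$, and Lemma \ref{lem:quartic} concludes the proof.
\end{proof}

\section{The Dirichlet problem for Isaacs equations}\label{sec:isaacs}

We now estimate the error for the equations of discounted zero-sum stochastic games. Let $\Omega$ be a bounded semi-algebraic Lipschitz domain, let $\X=\bar\Omega$, and let
\begin{equation}\label{isaacs}
F(x,y,p,A)=y+\min_{\alpha_1}\max_{\alpha_2}\big\{-\tr\big(\sigma\sigma^\top(x,\alpha)A\big)-b(x,\alpha)\cdot p-f(x,\alpha)\big\}.
\end{equation}
The controls $\alpha=(\alpha_1,\alpha_2)$ range over a product of compact semi-algebraic sets. The coefficients $\sigma,b,f$ are Lipschitz and semi-algebraic. In general $F$ is neither convex nor concave in $A$, and $\sigma$ may vanish. We take
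\[
\E^\pm=\{\pm F\le0\}\cup\{x\in\partial\Omega\}
\]
and semi-algebraic barriers such that, for some $\beta\in(0,1]$,
\begin{equation}\label{barrier}
\bar y(x)-\underline y(x)\le C\dist(x,\partial\Omega)^\beta.
\end{equation}
For a H\"older solution with polynomial boundary values $u_0$, one can use $u_0\pm C_0\dist(x,\partial\Omega)^\beta$ with $C_0$ large and $\beta$ small and rational.

\begin{theorem}[Rates of convergence]\label{thm:rate}
In this setting, let $u$ be a solution that is $\beta$-H\"older continuous on $\bar\Omega$. There are $C,\gamma>0$ such that the following estimates hold for large $d$ and every feasible point of \eqref{sdp}.
\begin{itemize}
\item[(a)] With no further assumption, $\mathcal E_d\le C(\log d)^{-\gamma}$.
\item[(b)] If $u$ is Lipschitz, $\sigma$ does not depend on $x$, and $\sigma\sigma^\top$ is positive definite for all $\alpha$, then $\mathcal E_d\le Cd^{-\gamma}$.
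\item[(c)] If $u$ extends to a $\C^3$ function on $\R^n$, then $\mathcal E_d\le Cd^{-\gamma}$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:rate}. In cases (b) and (c), uniform accuracy $\eps$ is thus reached by one semidefinite feasibility problem of size polynomial in $1/\eps$. In all cases, the objectives $h$ and $-h$ give guaranteed lower and upper bounds on $\int h(x,u(x))\,d\lambda_\X$, which converge at the stated rate.

\begin{remark}[Evolution equations]
Consider $\partial_tu+\min\max\{\cdots\}=0$ on a cylinder with base $O$. The substitution $u=(1+t)\tilde u$ gives an equation of the form \eqref{isaacs} in the variables $(t,x)$. Appendix \ref{app:rate} uses only $\X\subset\bar\Omega$, so we may take $\Omega=(0,T+1)\times O$ and $\X=[0,T]\times\bar O$. No data are then prescribed at time $T$. Parts (a) and (c) remain valid, provided the solution exists and has the required regularity on $\bar\Omega$.
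\end{remark}

\section{Conclusion}\label{sec:concl}

The moment approach of \cite{MWHL} does not need a divergence structure. For scalar equations of order at most two, the comparison principle alone yields an exact linear formulation in finite dimension. For semi-algebraic data, the error of the hierarchy is controlled by a stability property of the PDE, at a scale that is a negative power of the relaxation order.

These results are theoretical, and we report no computations. Three questions remain.
\begin{itemize}
\item The contact measure has $\binom{n+4}4+1$ additional variables, and the proofs involve very small moments. A practical solver would need smaller families of test functions and a well-conditioned basis.
\item We have not optimized the exponents. We do not know whether the logarithm in Theorem \ref{thm:rate}(a) is necessary.
\item We have treated a fixed equation. Control problems with a general cost, and systems without a comparison principle, are not covered.
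\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:laplace}}\label{app:laplace}

After scaling, $R=1/2$. Let $\B$ be the closed ball of radius $1/2$. Write $p\preceq q$ if $q-p=s_0+s_1(\frac14-|w|^2)$ with sums of squares $s_0,s_1$. This relation is preserved under multiplication by sums of squares. It implies $\ell_i(p)\le\ell_i(q)$ for each piece $\ell_i$, as long as the degrees are at most $2d$. We need two facts.

\begin{itemize}
\item[(A)] \emph{If $0\preceq t\preceq1$ and a univariate polynomial $P$ is nonnegative on $[0,1]$, then $0\preceq P(t)$.} Indeed, by the Markov--Luk\'acs theorem, $P(t)=t\,s_1(t)+(1-t)s_2(t)$ with sums of squares of degree at most $\deg P$. This applies to $t=4|w|^2$. It also applies to $t_a:=|w-a|^2$ for $a\in\B$, because
\[
1-t_a=2(\tfrac14-|w|^2)+2(\tfrac14-|a|^2)+|w+a|^2.
\]
It therefore applies to the squared distance in a subset of the coordinates as well.
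\item[(B)] \emph{If $p$ has bounded degree and coefficients and $a\in\B$, then $(p-p(a))^{2k}\preceq C^{2k}t_a^k$.} Write $p-p(a)=\sum_i(w_i-a_i)p_i$. Lagrange's identity gives $(p-p(a))^2\preceq t_a\sum_ip_i^2$. Every squared monomial is $\preceq1$, so $\sum_ip_i^2\preceq C^2$. This proves the case $k=1$. The general case follows from $U^k-V^k=(U-V)\sum_iU^iV^{k-1-i}$.
\end{itemize}

\textbf{$\bullet$ First step: Localization}

Let $L\ge3$ be an integer, fixed in the second step in terms of $\W$ only. For $a\in\B$ put
\[
r:=H^{-L},\quad j:=H^{2L+4},\quad\tau:=\exp(-H^3),\quad G_a:=(1-t_a)^{2j},\quad M(a):=\ell(G_a).
\]
All certificates below have degree $O(j)$, so $d\ge H^{2L+5}$ suffices when $H$ is large. By (A), $0\le M(a)\le1$.

For $t\in[r^2,1]$ we have $(1-t)^{2j}\le\exp(-2H^4)\le r^{4H}\tau$. Hence, for $1\le k\le2H$,
\[
t^k(1-t)^{2j}\le r^{2k}\big((1-t)^{2j}+\tau\big)\qquad\text{on }[0,1].
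\]
By (A) and (B), for $p$ in $\mathscr Q$ or in one of the sets $\mathscr G_i$,
\begin{equation}\label{loc}
\ell\big((p-p(a))^{2k}G_a\big)\le(Cr)^{2k}(M(a)+\tau).
\end{equation}
Convexity gives $(t_0+t)^{2k}\le(|t_0|+\varrho)^{2k-1}(|t_0|+t^{2k}/\varrho^{2k-1})$ for real $t_0,t$ and $\varrho>0$. Using this with $t_0=p(a)$, $t=p-p(a)$ and $\varrho=Cr$, we obtain
\begin{equation}\label{loc2}
\ell(p^{2k}G_a)\le(|p(a)|+Cr)^{2k}(M(a)+\tau).
\end{equation}

\textbf{$\bullet$ Second step: Heavy points are close to $\W$}

Call $a\in\B$ \emph{heavy} if $M(a)\ge\tau$. For a heavy point, some piece satisfies $\ell_i(G_a)\ge M(a)/C$. Let $g\in\mathscr G_i$. By \eqref{loc},
\[
\ell_i\big((g-g(a))^2G_a\big)\le Cr^2\ell_i(G_a).
\]
Cauchy--Schwarz then gives $0\le\ell_i(gG_a)\le(g(a)+Cr)\,\ell_i(G_a)$. Thus $g(a)\ge-Cr$ for all $g\in\mathscr G_i$. By the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, $\dist(a,\W_i)\le Cr^{1/C}$, with $C$ independent of $L$. Fix $L$ so that this distance is at most $H^{-3}$ for large $H$. For $w\in\W$ define
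\[
m(w):=\max\{M(a):\ a\text{ heavy},\ |a-w|\le H^{-3}\},
\]
with $\max\emptyset=0$. Since $M$ is continuous, $m$ is upper semicontinuous.

\textbf{$\bullet$ Third step: The two bounds}

Let $a$ be heavy. By \eqref{loc} and Cauchy--Schwarz, $|\ell(pG_a)/M(a)-p(a)|\le Cr$. Since $G_a\preceq1$, Jensen's inequality gives
\[
\ell(p^{2k})\ge\ell(p^{2k}G_a)\ge M(a)\,(|p(a)|-Cr)_+^{2k}.
\]
If $|a-w|\le H^{-3}$, then $|p(a)-p(w)|+Cr\le H^{-2}$. This proves \eqref{low}.

The polynomial $\int_\B G_a\,da$ is invariant under orthogonal maps, so it is a polynomial in $|w|^2$. It is at least $H^{-C}$ on $\B$, as one sees by integrating over $|a-w|\le1/j$. By (A), $1\preceq H^C\int_\B G_a\,da$. Multiply this by $p^{2k}q^{2l}$. Then use Cauchy--Schwarz, and \eqref{loc2} with the powers $4k$ and $4l$:
\[
\ell(p^{2k}q^{2l})\le H^C\sup_{a\in\B}\ (|p(a)|+Cr)^{2k}(|q(a)|+Cr)^{2l}(M(a)+\tau).
\]
A point that is not heavy contributes at most $C^H\tau\le\exp(-H^2)$. For a heavy point, choose $w\in\W$ within distance $H^{-3}$ and use $M(a)+\tau\le2m(w)$. This proves \eqref{up}.\qed

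\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Extend $u$ to a bounded $\beta$-H\"older function on $\R^n$. In case (c), take the extension $\C^3$ with compact support. Let $\pi$ be a $\delta$-penalty, let $\eps>0$ be small, and put
\[
\Delta^+:=\max_\Z\big(y-\pi(z)-u(x)\big).
\]
We prove that
\begin{equation}\label{goal}
\Delta^+\le C\eps^{\beta/4}\qquad\text{if}\qquad\delta\le\begin{cases}\exp(-\eps^{-C})&\text{in case (a)},\\ \eps^{C}&\text{in cases (b) and (c)}.\end{cases}
\end{equation}
The order of the minimum and the maximum in \eqref{isaacs} plays no role. So the same argument, after changing the signs of $u$ and $y$, bounds $u(x)-y-\pi(z)$. It follows that $\Delta(\delta)\le C|\log\delta|^{-1/C}$ in case (a), and $\Delta(\delta)\le C\delta^{1/C}$ in the other cases. Theorem \ref{thm:unif}(i) then gives the result.

\textbf{$\bullet$ First step: The contact set}

Define the sup- and inf-convolutions
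\[
w(\xi):=\max_{z\in\Z}\Big(y-\pi(z)-\frac{|x-\xi|^2}{2\eps}\Big),\qquad U_s(\xi):=\min_{\zeta\in\R^n}\Big(u(\zeta)+\frac{|\zeta-\xi|^2}{2s}\Big).
\]
In the sense of distributions, $D^2w\ge-I/\eps$ and $D^2U_s\le I/s$. Let $U:=U_\eps$ in case (a), and $U:=u$ otherwise. Let $\Ct$ be the set of points that maximize $w(\xi)-U(\xi)-q\cdot\xi$ over $\R^n$ for some $q$ with $|q|\le\eps$. Since $w$ tends to $-\infty$ quadratically, every such $q$ has a maximizer, and $\Ct$ is compact.

Let $\xi_0\in\Ct$, with slope $q$. Let $z_0=(x_0,y_0)$ attain $w(\xi_0)$. Let $\zeta_0$ attain $U_\eps(\xi_0)$ in case (a), and let $\zeta_0:=\xi_0$ otherwise. Put
\[
\hat y:=y_0-\pi(z_0),\qquad\varrho:=|x_0-\xi_0|+|\xi_0-\zeta_0|,\qquad p_0:=(x_0-\xi_0)/\eps.
\]
Comparing $\xi_0$ with the competitor $x_0$ gives $\varrho^2/(4\eps)\le u(x_0)-u(\zeta_0)+\eps\varrho$. We use first that $u$ is bounded and then that it is H\"older. We also compare $\xi_0$ with a point at which $\Delta^+$ is attained. This yields
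\begin{equation}\label{basic}
\varrho\le C\sqrt\eps,\qquad\varrho^2/\eps\le C\eps^{\beta/2},\qquad\Delta^+\le\hat y-u(\zeta_0)+C\eps.
\end{equation}
If $\dist(x_0,\partial\Omega)\le\eps^{1/4}$, then \eqref{barrier}, \eqref{basic} and $\hat y\le y_0$ already give \eqref{goal}. We may therefore assume that this never happens. All the points $x_0,\xi_0,\zeta_0$ then lie in $\Omega$, at distance at least $\eps^{1/4}/2$ from $\partial\Omega$.

In cases (a) and (b) we claim that
\begin{equation}\label{measure}
|\Ct|\ge\eps^{2n}/C.
\end{equation}
This is the Alexandrov--Jensen argument, see \cite[Appendix]{CIL}. Let $\Ct_s$ be the contact set defined with $U_s$ in place of $U$. The function $w-U_s$ is semiconvex. Its gradient is thus defined and Lipschitz on $\Ct_s$, and it maps $\Ct_s$ onto the ball $|q|\le\eps$. By the area formula,
\[
\eps^n\le C\int_{\Ct_s}|\det D^2(w-U_s)|,\qquad\text{where}\quad-I/\eps\le D^2w\le D^2U_s\ \text{ a.e. on }\Ct_s.
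\]
In case (a), take $s=\eps$ and use $D^2U_\eps\le I/\eps$.

In case (b), let $\mathcal M^-$ be the minimal Pucci operator for the ellipticity constants of $\sigma\sigma^\top$. Since $u$ is a Lipschitz supersolution, $\mathcal M^-(D^2u)\le C$ in $\Omega$ in the viscosity sense. For small $s$, the same holds for $U_s$ near $\Ct$. As $s\to0$, the sets $\Ct_s$ eventually lie in any given neighbourhood of $\Ct$. Together with $D^2U_s\ge-I/\eps$, the Pucci inequality gives $D^2U_s\le CI/\eps$ a.e.\ on $\Ct_s$. Thus $|\Ct_s|\ge\eps^{2n}/C$, and \eqref{measure} follows as $s\to0$.

\textbf{$\bullet$ Second step: A contact point with a quadratic expansion}

We find $\xi_0\in\Ct$, a radius $r\le1$, and a polynomial $Q(v)=p\cdot v+\frac12Bv\cdot v$ with
\[
|p-p_0|\le2\eps,\qquad-I/\eps\le B\le CI/\eps,
\]
such that, for all $v\in\R^n$,
\begin{equation}\label{expansion}
\begin{aligned}
w(\xi_0+v)-w(\xi_0)-q\cdot v&\le Q(v)+\mathcal R(v),\\
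U(\xi_0+v)-U(\xi_0)&\ge Q(v)-\mathcal R(v),
\end{aligned}
\qquad\mathcal R(v):=\eps^7r^2+\frac{|v|^4}{\eps r^2}.
\end{equation}
The radius will satisfy $r\ge\exp(-\eps^{-C})$ in case (a), and $r\ge\eps^C$ otherwise.

\emph{Cases (b) and (c).} It suffices to find $\xi_0\in\Ct$ and $Q$ such that
\begin{equation}\label{cubic}
|u(\xi_0+v)-u(\xi_0)-Q(v)|\le M|v|^3\quad\text{for }|v|\le\eps,\qquad1\le M\le\eps^{-C}.
\end{equation}
Indeed, at a contact point $u$ is touched from below by a paraboloid with gradient $p_0-q$ and Hessian $-I/\eps$. Hence $p=p_0-q$ and $B\ge-I/\eps$. The upper bound on $B$ is clear in case (c), and it follows from $\mathcal M^-(B)\le C$ in case (b). Since $u$ is bounded, \eqref{cubic} extends to all $v$ with a larger $M\le\eps^{-C}$. Take $r:=\eps^2/M$. Separating the cases $|v|\ge Mr^2$ and $|v|\le Mr^2$ shows that $M|v|^3\le\mathcal R(v)$, and \eqref{expansion} follows.

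In case (c), every point satisfies \eqref{cubic}. In case (b) we argue as in \cite{CS,ASS}, using Lin's estimate \cite{Lin} in the following form, see \cite[Section 7.1]{CC} and \cite{ASS}.

\begin{quote}
Let $g$ be bounded and continuous, with $\mathcal M^-(D^2g)\le K$ in the viscosity sense in a ball of radius $\eps$, where $K\ge0$. Let $t\ge1$. Outside a set of measure $C\eps^nt^{-\gamma_0}$, each point of the concentric ball of radius $\eps/2$ admits a paraboloid of opening $t(\eps^{-2}\sup|g|+K)$ that touches $g$ there and lies below $g$ in the whole ball. The constants $C$ and $\gamma_0>0$ depend only on $n$ and the ellipticity.
\end{quote}

Since $\sigma$ does not depend on $x$ and $u$ is Lipschitz, the difference quotients of $\pm u$ satisfy
\[
\mathcal M^-(D^2g)\le C(1+|Dg|)
\]
in the viscosity sense. As in \cite[Section 5.3]{CC}, the Krylov--Safonov estimate then gives $u\in\C^1(\Omega)$, and the inequality passes to $g=\pm\partial_iu$. The function $\tilde g:=-\exp(-g)$ satisfies $\mathcal M^-(D^2\tilde g)\le C$, because the term $-Dg\otimes Dg$ in its Hessian absorbs the gradient term. Moreover $g$ is a convex increasing function of $\tilde g$ with bounded slope. So a paraboloid touching $\tilde g$ from below yields one for $g$, with comparable opening.

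Cover $\Ct$ by $C\eps^{-n}$ balls of radius $\eps/2$, and apply Lin's estimate to these $2n$ functions. The exceptional sets have total measure at most $Ct^{-\gamma_0}$. By \eqref{measure}, some $\xi_0\in\Ct$ avoids them when $t=\eps^{-C}$. There each $\partial_iu$ is touched by paraboloids from both sides. Hence, for some matrix $B'$,
\[
|Du(\xi_0+v)-Du(\xi_0)-B'v|\le\eps^{-C}|v|^2\qquad\text{for }|v|\le\eps/2.
\]
As $Du$ is bounded, $|B'|\le\eps^{-C}$, and the estimate extends to $|v|\le\eps$. Integrating along segments gives \eqref{cubic}, with $B$ the symmetric part of $B'$.

\emph{Case (a).} Following \cite{LL}, define $V$ so that $V+|\xi|^2/(2\eps)$ is the convex envelope of $U+|\xi|^2/(2\eps)$. Upper bounds on second differences pass to convex envelopes, so $-I/\eps\le D^2V\le I/\eps$. Since $w+|\xi|^2/(2\eps)$ is convex, every $\xi_0\in\Ct$ satisfies $V(\xi_0)=U(\xi_0)$ and
\begin{equation}\label{sandwich}
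w(\xi_0+v)-w(\xi_0)-q\cdot v\le V(\xi_0+v)-V(\xi_0)\le U(\xi_0+v)-U(\xi_0).
\end{equation}
In particular $DV(\xi_0)=p_0-q$.

Let $\varphi_t$ be a standard even mollifier supported in the ball of radius $t\le1$, and let $V_t:=\varphi_t*V$. Let $\B'$ be a fixed ball containing the $4$-neighbourhood of $\X$, and put
\[
\Theta_t:=t\,D\varphi_t*(\mathbf 1_{\B'}D^2V).
\]
Then $\Theta_t=tD^3V_t$ within distance $2$ of $\Ct$, and $\Theta_t$ is $C/(\eps t)$-Lipschitz. By Plancherel's theorem,
\[
\int_0^1\|\Theta_t\|_{L^2}^2\,\frac{dt}t\le C\eps^{-2}.
\]
Let $\Lambda:=\eps^{-31-24n}$. There is $r\in[\exp(-\Lambda),1]$ such that $t:=\eps^7r$ satisfies $\|\Theta_t\|_{L^2}^2\le C\eps^{-2}/\Lambda$. By Fubini's theorem and \eqref{measure}, there is $\xi_0\in\Ct$ such that the mean of $|\Theta_t|^2$ over the ball of centre $\xi_0$ and radius $2r$ is at most
\[
C\eps^{-2-2n}/\Lambda=C\eps^{29+22n}.
\]
Suppose that $|\Theta_t|>\eps^{14}$ at some point within distance $r$ of $\xi_0$. Then $|\Theta_t|\ge\eps^{14}/2$ on a ball of radius $\eps^{22}r/C$, and the mean is at least $\eps^{28+22n}/C$. This is impossible for small $\eps$. Hence $|D^3V_t|\le\eps^7/r$ within distance $r$ of $\xi_0$.

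Take $p:=DV_t(\xi_0)$ and $B:=D^2V_t(\xi_0)$. Then $|p-p_0|\le\eps+t/\eps\le2\eps$ and $-I/\eps\le B\le I/\eps$. The Taylor remainder of $V_t$ is at most $\eps^7r^2/6$ for $|v|\le r$. For $|v|\ge r$ it is at most $|v|^2/\eps\le|v|^4/(\eps r^2)$. Also $|V-V_t|\le t^2/\eps=\eps^{13}r^2$. With \eqref{sandwich}, this proves \eqref{expansion}.

\textbf{$\bullet$ Third step: Two viscosity inequalities}

The function $F$ is Lipschitz in $(y,p,A)$, and it is Lipschitz in $x$ with constant $C(1+|p|+|A|)$. Recall that $|p|\le\varrho/\eps+2\eps\le C/\sqrt\eps$.

We have $u(\zeta_0+v)-u(\zeta_0)\ge U(\xi_0+v)-U(\xi_0)$. By \eqref{expansion}, the function
\[
v\mapsto u(\zeta_0+v)-Q(v)+\frac{|v|^4}{\eps r^2}+\eps|v|^2
\]
attains its minimum at a point with $|v|\le\eps^3r$. There the test function has gradient $p+O(\eps)$ and Hessian $B+O(\eps)$. Since $u$ is a supersolution in $\Omega$,
\begin{equation}\label{super}
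F(\zeta_0,u(\zeta_0),p,B)\ge-C\eps^\beta.
\end{equation}

Next define a symmetric matrix $A$ by
\begin{equation}\label{matrix}
Av\cdot v:=\min_{v'\in\R^n}\Big(Bv'\cdot v'+\frac2\eps|v-v'|^2\Big).
\end{equation}
The minimizer is $v'=Tv$ with $T:=(I+\eps B/2)^{-1}$. We have $0\le T\le2I$ and $|A|\le C/\eps$. For $z\in\Z$ and $v:=x-x_0$, the definition of $w$ gives
\[
y-\pi(z)-\hat y\le w(\xi_0+Tv)-w(\xi_0)+p_0\cdot(v-Tv)+\frac{|v-Tv|^2}{2\eps}.
\]
Let $p':=T(p+q)+(I-T)p_0=p+O(\eps)$, and consider the quartic
\[
\phi(x):=p'\cdot v+\tfrac12Av\cdot v+\frac{16|v|^4}{\eps r^2}+\eps|v|^2.
\]
By \eqref{expansion},
\[
y-\pi(z)-\phi(x)\le\hat y+\eps^7r^2-\eps|v|^2\qquad\text{on }\Z,
\]
and the left side equals $\hat y$ at $z_0$.

The condition on $\delta$ in \eqref{goal}, with a suitable $C$, ensures that $\delta\le\eps^7r^2$. Then $\|\phi\|\le C/(\eps r^2)\le1/\delta$, so the definition of a $\delta$-penalty applies to $\phi$. It gives $z_1=(x_1,y_1)$ and $\tilde\phi$ with $\J\tilde\phi(z_1)\in\E^+$ and
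\[
y_1-\pi(z_1)-\phi(x_1)\ge\hat y-\delta.
\]
It follows that $|x_1-x_0|\le2\eps^3r$, and then that $y_1\ge\hat y-C\eps$. In particular $x_1\in\Omega$, so $F(\J\tilde\phi(z_1))\le0$. At $x_1$, the gradient of $\tilde\phi$ is $p+O(\eps)$ and its Hessian is $A+O(\eps)$. Therefore
\begin{equation}\label{sub}
F(x_0,\hat y,p,A)\le C\eps.
\end{equation}

Finally, apply \eqref{matrix} to the columns of $\sigma(x_0,\alpha)$ and $\sigma(\zeta_0,\alpha)$. For every $\alpha$ this gives
\[
\tr\big(\sigma\sigma^\top(x_0,\alpha)A\big)-\tr\big(\sigma\sigma^\top(\zeta_0,\alpha)B\big)\le C\varrho^2/\eps.
\]
Subtracting \eqref{super} from \eqref{sub}, we obtain
\[
\hat y-u(\zeta_0)\le C\big(\eps^\beta+\varrho^2/\eps+\varrho|p|+\varrho\big)\le C\eps^{\beta/2}.
\]
Together with \eqref{basic}, this proves \eqref{goal}.\qed

\begin{thebibliography}{99}\small

\bibitem{ASS} S. N. Armstrong, L. Silvestre, C. K. Smart. Partial regularity of solutions of fully nonlinear, uniformly elliptic equations. \emph{Comm. Pure Appl. Math.} 65, 2012.

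\bibitem{BM} L. Baldi, B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.} 200, 2023.

\bibitem{BKS} B. Barak, P. K. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. \emph{Proc. STOC}, 2017.

\bibitem{BJ} G. Barles, E. R. Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton--Jacobi--Bellman equations. \emph{Math. Comp.} 76, 2007.

\bibitem{BP} G. Barles, B. Perthame. Discontinuous solutions of deterministic optimal stopping time problems. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 21, 1987.

\bibitem{BS} G. Barles, P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4, 1991.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CC} L. A. Caffarelli, X. Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. AMS, 1995.

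\bibitem{CS} L. A. Caffarelli, P. E. Souganidis. A rate of convergence for monotone finite difference approximations to fully nonlinear, uniformly elliptic PDEs. \emph{Comm. Pure Appl. Math.} 61, 2008.

\bibitem{CGG} Y.-G. Chen, Y. Giga, S. Goto. Uniqueness and existence of viscosity solutions of generalized mean curvature flow equations. \emph{J. Differential Geom.} 33, 1991.

\bibitem{CHMS} S. P. Chhatoi, D. Henrion, S. Marx, N. Seguin. Optimizing quasi-dissipative evolution equations with the moment-SOS hierarchy. arXiv:2412.07361.

\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27, 1992.

\bibitem{DiPerna} R. J. DiPerna. Measure-valued solutions to conservation laws. \emph{Arch. Rational Mech. Anal.} 88, 1985.

\bibitem{Dorronsoro} J. R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95, 1985.

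\bibitem{Evans} L. C. Evans. On solving certain nonlinear partial differential equations by accretive operator methods. \emph{Israel J. Math.} 36, 1980.

\bibitem{FV} W. H. Fleming, D. Vermes. Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.} 27, 1989.

\bibitem{HIKV} D. Henrion, M. Infusino, S. Kuhlmann, V. Vinnikov. Infinite-dimensional moment-SOS hierarchy for nonlinear partial differential equations. arXiv:2305.18768.

\bibitem{IL} H. Ishii, P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. \emph{J. Differential Equations} 83, 1990.

\bibitem{Jensen} R. Jensen. Uniqueness of Lipschitz extensions: minimizing the sup norm of the gradient. \emph{Arch. Rational Mech. Anal.} 123, 1993.

\bibitem{KHL} M. Korda, D. Henrion, J. B. Lasserre. Moments and convex optimization for analysis and control of nonlinear partial differential equations. arXiv:1804.07565.

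\bibitem{KRZ} M. Korda, R. Rios-Zertuche. The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132.

\bibitem{K00} N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields} 117, 2000.

\bibitem{K15} N. V. Krylov. On the rate of convergence of finite-difference approximations for elliptic Isaacs equations in smooth domains. \emph{Comm. Partial Differential Equations} 40, 2015.

\bibitem{LL} J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 1986.

\bibitem{Lasserre} J. B. Lasserre. \emph{Moments, Positive Polynomials and Their Applications}. Imperial College Press, 2010.

\bibitem{LHPT} J. B. Lasserre, D. Henrion, C. Prieur, E. Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM J. Control Optim.} 47, 2008.

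\bibitem{LFFHK} C. Lebarb\'e, \'E. Flayac, M. Fourni\'e, D. Henrion, M. Korda. Concentration of measure-valued solutions for semilinear parabolic equations. arXiv:2605.23678.

\bibitem{Lin} F.-H. Lin. Second derivative $L^p$-estimates for elliptic equations of nondivergent type. \emph{Proc. Amer. Math. Soc.} 96, 1986.

\bibitem{MWHL} S. Marx, T. Weisser, D. Henrion, J. B. Lasserre. A moment approach for entropy solutions to nonlinear hyperbolic PDEs. arXiv:1807.02306.

\bibitem{Putinar} M. Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42, 1993.

\bibitem{Turanova} O. Turanova. Error estimates for approximations of nonlinear uniformly parabolic equations. arXiv:1309.6268.

\end{thebibliography}

\end{document}
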